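\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Rigidity of Legendre Preserving Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent representation respects Legendre duality if its update carries each graph $p=d\psi(q)$ onto a graph of the same kind. Fong, Tanaka and Aihara classified such updates among smooth symplectomorphisms. We classify them without assuming symplecticity, differentiability or continuity.

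On the geometric side, let the base be connected and of dimension at least two. We prove that every injective or surjective map of cotangent bundles that preserves Legendre graphs is a cotangent lift of a diffeomorphism, followed by a constant dilation of the fibres and an exact fibre translation. Such a map is therefore automatically smooth and conformally symplectic. If it is continuous on the zero section, it suffices to test a finite-dimensional space of quadratic potentials. Convex potentials do not suffice: the diffeomorphisms that preserve steep convex potentials have a different normal form, generated by convex--concave functions.

On the dynamical side, we show that the continuous Legendre preserving flows are exactly the Hamiltonian systems that are affine in the momentum, with a constant damping term added. The damping allows Legendre preserving reservoirs to have the echo state property.
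\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Information Geometry, Conformally Symplectic Maps, Automatic Smoothness, Legendre Duality, Reservoir Computing

\section{Introduction}

One way to design a learning system is to fix a structure that its internal state should carry, and then to allow only those updates that keep it. A classification of these updates tells the designer which architectures are available. The classification is most informative when the structure is its only hypothesis, since any further hypothesis may exclude useful architectures.

The structure considered here is the pairing of primal and dual coordinates by a potential. On a parameter manifold $Q$ it is recorded by the \textbf{Legendre graph}
\[
L_\psi=\{(q,p)\in T^*Q: p=d\psi(q)\}.
\]
An update $F$ of the state $(q,p)$ is \textbf{Legendre preserving} if it maps every Legendre graph onto a Legendre graph. We study the boxed arrow in the diagram
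\[
\{\text{states},\ \text{Legendre graphs}\}
\;\boxed{\xrightarrow{\ \text{update }F\ }}\;
\{\text{states},\ \text{Legendre graphs}\}.
\]

Fong, Tanaka and Aihara \cite{FTA25} proved that a smooth symplectomorphism of $T^*Q$ is Legendre preserving exactly when it equals $\tau_{d\chi}\circ f^\sharp$. Here $f^\sharp$ is the cotangent lift of a diffeomorphism and $\tau_{d\chi}$ is the fibre translation by $d\chi$. They generated such maps by Hamiltonians that are affine in $p$, and built reservoirs from them. Their proof differentiates $F$ and then uses the identity $F^*\omega=\omega$. The definition of Legendre preservation involves neither a derivative of $F$ nor the symplectic form, which leads to our question:

\begin{center}
\textit{What does the preservation of Legendre graphs force on its own?}
\end{center}

It forces both smoothness and, up to one constant, symplecticity. Let $Q$ be connected with $\dim Q\ge2$, and let $F$ be any map of sets that is injective or surjective. Our main result, Theorem~\ref{thm:main}, states that $F$ is Legendre preserving if and only if
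\begin{equation}\label{eqn:intro}
F=\tau_{d\chi}\circ m_c\circ f^\sharp,\qquad m_c(q,p)=(q,cp),
\end{equation}
for a diffeomorphism $f$, a smooth function $\chi$ and a constant $c\neq0$. The maps of \cite{FTA25} are those with $c=1$. The theorem also holds when the output potentials are only $C^1$, in which case $f$ and $\chi$ are $C^1$. When the outputs are smooth and $F$ is continuous on the zero section, the same conclusion follows from quadratic potentials alone.

The constant $c$ matters for reservoir design. A symplectic update preserves volume and cannot be a contraction, as is noted in \cite{FTA25}. Equation~\eqref{eqn:intro} shows that a uniform damping of the dual coordinate is compatible with Legendre duality, and that it is the only way in which an injective Legendre preserving update can lose volume.

\subsection{Related Work}

The closest result is the Legendre-graph normal form of \cite{FTA25}, whose terminology we use. It is classical that, in dimension at least four, a diffeomorphism preserving symplectic orthogonality multiplies $\omega$ by a constant. See \cite{Arn26}, and \cite{JJ07} for a related statement on symplectic submanifolds. This fact accounts for the factor $c$ once $F$ is known to be a diffeomorphism. The main difficulty here is to obtain any regularity of $F$.

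Preserving a class of smooth submanifolds does not in general make a map smooth. Le Roux and Wolff \cite[Proposition~1.3]{LRW22} constructed non-differentiable homeomorphisms of surfaces that preserve all smooth curves. Our theorem is closer in spirit to the characterization of the Legendre transform by Artstein-Avidan and Milman \cite{AM09}, which also assumes no continuity. Their hypothesis concerns the order between convex functions, whereas ours concerns the incidence between points and graphs.

Two classical ideas enter the main proof. The first is Hadamard's jump condition for gradients across an interface, which we apply to interfaces that are only topological hypersurfaces. The second is the category argument from the theory of functions continuous on all lines, where the discontinuities are confined to Lipschitz graphs. This goes back to Slobodnik; see \cite{Zaj22}.

For convex potentials, the linear algebra we need is that of monotone symplectic matrices \cite[Section~4]{LW92}. We pass from it to a global statement by Minty's parametrization \cite{Min62} and Rockafellar's correspondence between saddle functions and monotone operators \cite{Roc70}. The propagation of convexity by concave--convex Hamiltonians is studied in \cite{RW00}. Hamiltonian systems with constant damping are the conformal Hamiltonian systems of \cite{MP01}, and neural networks for learning them appear in \cite{GJKLT26}.

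\subsection{Contributions}

We first recover the topology of an update, then its differentiable structure, and finally its dynamics.

\begin{itemize}
\item In Sections~\ref{sec:domain} and~\ref{sec:incidence}, we state the hypotheses and recover the fibres and the topology of the base from the way Legendre graphs intersect.
\item In Section~\ref{sec:preservation}, we prove the normal form~\eqref{eqn:intro} (Theorem~\ref{thm:main}). It follows from a structure theorem that assumes neither injectivity nor surjectivity (Theorem~\ref{thm:structure}).
\item In Section~\ref{sec:convex}, we classify the diffeomorphisms of $T^*\R^n$ that preserve steep convex potentials, a class that contains the potentials of minimal regular exponential families (Theorem~\ref{thm:saddle}).
\item In Section~\ref{sec:flows}, we classify the continuous Legendre preserving flows (Theorem~\ref{thm:flows}). This extends the realization theorem of \cite{FTA25} and supplies its converse. We then construct a contracting Legendre preserving reservoir.
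\item In Section~\ref{sec:examples}, we give examples that mark the limits of the main theorem.
\end{itemize}

\section{Domain of discourse: updates without regularity}
\label{sec:domain}

This section fixes the two ends of the diagram and the hypotheses on the arrow. Throughout, $Q$ and $Y$ are connected smooth manifolds without boundary, of the same dimension $n\ge2$, and $r\in\{1,2,\dots,\infty\}$. The case of a recurrent update is $Y=Q$. We write $\pi$ for the projection of a cotangent bundle, $\omega=\sum_i dq^i\wedge dp_i$ for its symplectic form, and $\Sym_d$ for the real symmetric $d\times d$ matrices. For a $C^1$ diffeomorphism $f:Q\to Y$ and $\chi\in C^1(Y)$, set
\[
f^\sharp(q,p)=\bigl(f(q),Df(q)^{-\top}p\bigr),\qquad
\tau_{d\chi}(y,\zeta)=\bigl(y,\zeta+d\chi(y)\bigr).
\]

Fix any smooth embedding $Q\subset\R^N$. A \textbf{quadratic potential} is the restriction to $Q$ of a polynomial of degree at most two, with no condition on its sign. Its Legendre graph is a \textbf{quadratic graph}.

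\begin{definition}
A map of sets $F:T^*Q\to T^*Y$ is \textbf{$C^r$ Legendre preserving} on a class of smooth potentials if, for each $\psi$ in the class, there is $\hat\psi\in C^r(Y)$ with $F(L_\psi)=L_{\hat\psi}$. We call $\hat\psi$ an \textbf{output potential} of $\psi$.
\end{definition}

We treat two hypotheses in parallel.
\begin{itemize}
\item[\textbf{(A)}] $F$ is $C^r$ Legendre preserving on $C^\infty(Q)$.
\item[\textbf{(B)}] $r\ge n$, the map $F$ is $C^r$ Legendre preserving on the quadratic potentials, and $q\mapsto\pi(F(q,0))$ is continuous.
\end{itemize}

\begin{lemma}[Two-point interpolation]\label{lem:interp}
For $h,k\in\R^d$ with $h\ne0$, there is $S\in\Sym_d$ with $Sh=k$ and $\norm{S}\le3|k|/|h|$. Any two points in different fibres of $T^*Q$ lie on a common quadratic graph.
\end{lemma}

\begin{proof}
Take
\[
S=\frac{kh^\top+hk^\top}{|h|^2}-\frac{(k\cdot h)\,hh^\top}{|h|^4}.
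\]
Given $(q,p)$ and $(q',p')$ with $q\ne q'$, extend $p,p'$ to covectors $a,a'$ on $\R^N$ and choose $S$ with $S(q'-q)=a'-a$. The graph of $a\cdot x+\frac12(x-q)^\top S(x-q)$ contains both points.
\end{proof}

\section{Legendre duality as an incidence relation}
\label{sec:incidence}

By Lemma~\ref{lem:interp}, two distinct points share a fibre exactly when no Legendre graph joins them. We use this to attach a base map to $F$. In this section and the next, $F$ satisfies (A) or (B) unless stated otherwise, and $\chi$ denotes an output potential of $\psi=0$.

\begin{definition}
The \textbf{active set} of $F$ is the set $U$ of those $y\in Y$ for which $F(T^*Q)\cap T^*_yY$ contains at least two points.
\end{definition}

The quadratic graphs cover $T^*Q$. Hence $U$ is the union of the sets $\{d\hat\psi\ne d\chi\}$ over all quadratic $\psi$, and $U$ is open.

\begin{lemma}[Recovery of the fibres]\label{lem:fibres}
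There is an injection $g:U\to Q$ such that $F^{-1}(T_y^*Y)=T^*_{g(y)}Q$ for every $y\in U$.
\end{lemma}

\begin{proof}
Let $y\in U$ and $\Sigma=F^{-1}(T^*_yY)$. Two points of $\Sigma$ in different fibres lie on a common quadratic graph. The image of this graph meets $T_y^*Y$ only once, so the two points have the same image.

Choose $z_1,z_2\in\Sigma$ with $F(z_1)\neq F(z_2)$. They must lie in one fibre $T_q^*Q$. A point of $\Sigma$ outside that fibre would have the same image as both $z_1$ and $z_2$. Thus $\Sigma\subset T_q^*Q$.

Conversely, take a quadratic graph through a point $z\in T_q^*Q$. Its image meets $T_y^*Y$, so the graph meets $\Sigma$, and it can do so only at $z$. Hence $\Sigma=T_q^*Q$, and we set $g(y)=q$. Distinct fibres have disjoint preimages, so $g$ is injective.
\end{proof}

In particular, whenever $\psi$ has an output potential,
\begin{equation}\label{eqn:pointwise}
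\bigl(y,d\hat\psi(y)\bigr)=F\bigl(g(y),d\psi(g(y))\bigr),\qquad y\in U.
\end{equation}

\begin{lemma}[Recovery of the topology]\label{lem:topology}
The set $g(U)$ is open, and $g:U\to g(U)$ is a homeomorphism.
\end{lemma}

\begin{proof}
Assume (A). Let $y\in U$ and let $O$ be a neighbourhood of $g(y)$. Choose $p$ with $F(g(y),p)\ne F(g(y),0)$, and a smooth $\psi$ supported in $O$ with $d\psi(g(y))=p$. The set $\{d\hat\psi\ne d\chi\}$ is an open neighbourhood of $y$ contained in $U$. At each of its points $y'$, Equation~\eqref{eqn:pointwise} gives $d\psi(g(y'))\ne0$, and so $g(y')\in O$. Thus $g$ is a continuous injection between $n$-manifolds, and invariance of domain gives the claim.

Assume (B), and put $f_0(q)=\pi(F(q,0))$. By Lemma~\ref{lem:fibres}, $g(U)=f_0^{-1}(U)$, which is open, and $f_0$ restricts to $g^{-1}$ on this set. Now apply invariance of domain to $g^{-1}$.
\end{proof}

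\section{Legendre preserving maps}
\label{sec:preservation}

We now determine the action of $F$ on the fibres. We first treat the case where this action is locally bounded, and then show that it always is.

Write $f=g^{-1}$ and fix $y_0\in U$. Some $n$ of the coordinates of $\R^N$ form a chart $x$ of $Q$ near $g(y_0)$. Fix also a chart of $Y$ near $y_0$. Let $\Omega$ be an open coordinate ball about $g(y_0)$, so small that the closed ball lies in the first chart and in $g(U)$, and is mapped by $f$ into the second chart. Over $\overline\Omega$ we can write
\[
F(x,p)=\bigl(f(x),P(x,p)\bigr),\qquad P:\overline\Omega\times\R^n\to\R^n.
\]
So far $f$ is only a homeomorphism, and $P$ is only a function.

Call $\psi\in C^1(\Omega)$ \textbf{admissible} if there is $\hat\psi\in C^1(f(\Omega))$ with
\begin{equation}\label{eqn:admissible}
\nabla\hat\psi(f(x))=P(x,\nabla\psi(x)),\qquad x\in\Omega.
\end{equation}
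By the choice of chart, polynomials of degree at most two in $x$ are quadratic potentials. By Equation~\eqref{eqn:pointwise} they are admissible with $\hat\psi\in C^r$, and for them~\eqref{eqn:admissible} holds on $\overline\Omega$. Therefore
\begin{equation}\label{eqn:leafwise}
x\mapsto P(x,a+Sx)\ \text{ is continuous and bounded on }\Omega,\quad\text{for all }a\in\R^n,\ S\in\Sym_n.
\end{equation}

\begin{lemma}[Ramp potentials]\label{lem:ramp}
There is a continuous $\sigma:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following property. For all $p,e\in\R^n$, $t\in\R$ and $\varepsilon>0$, a potential with gradient
\begin{equation}\label{eqn:ramp}
p+\sigma\Bigl(\frac{e\cdot x-t}{\varepsilon}\Bigr)e
\end{equation}
is admissible.
\end{lemma}

\begin{proof}
Under (A), take $\sigma$ smooth, and extend the potential from $\overline\Omega$ to $Q$ by a cutoff.

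Under (B), take $\sigma(s)=s$ on $[0,1]$. Cover $\Omega$ by the relatively closed convex sets
\[
C_0=\{e\cdot x\le t\},\qquad C_1=\{t\le e\cdot x\le t+\varepsilon\},\qquad C_2=\{e\cdot x\ge t+\varepsilon\}.
\]
On $C_j$, the field~\eqref{eqn:ramp} is the gradient of $\psi_j$, where
\[
\psi_0=p\cdot x,\qquad \psi_1=p\cdot x+\frac{(e\cdot x-t)^2}{2\varepsilon},\qquad \psi_2=(p+e)\cdot x.
\]
For $j\in\{0,2\}$, the set $f(C_j\cap C_1)$ is connected or empty. By~\eqref{eqn:admissible} it consists of critical points of $\hat\psi_j-\hat\psi_1$. The critical values of a $C^n$ function on an open subset of $\R^n$ form a null set \cite{Mor39}, so $\hat\psi_j-\hat\psi_1$ is constant on $f(C_j\cap C_1)$. After adding constants to $\hat\psi_0$ and $\hat\psi_2$, both differences vanish there.

Since $C_0\cap C_2=\emptyset$, we may define $\hat\psi=\hat\psi_j$ on $f(C_j)$. These three sets are relatively closed and cover $f(\Omega)$, and on their overlaps the values and the gradients agree. Hence $\hat\psi$ is $C^1$ and satisfies~\eqref{eqn:admissible}.
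\end{proof}

\begin{lemma}[Bounded normal form]\label{lem:bounded}
Let $B\subset\Omega$ and $E\subset\R^n$ be open balls such that $P$ is bounded on $B\times E$. Then there is $c\in\R$ such that the map $cg:f(B)\to\R^n$ is $C^r$ and
\begin{equation}\label{eqn:affine}
P(x,p')-P(x,p)=\bigl[D(cg)(f(x))\bigr]^\top(p'-p),\qquad x\in B,\quad p,p'\in E.
\end{equation}
\end{lemma}

\begin{proof}
Let $|P|\le M$ on $B\times E$. For $p\in E$, put $\ell_p(x)=p\cdot x$ and $w_p=\hat\ell_p\circ f$. Each $w_p$ is continuous on $B$.

\emph{Step 1: a jump condition.} Let $p,p'\in E$ and $e=p'-p\ne0$. We claim that $w_{p'}-w_p$ is constant on every nonempty slice $\Pi=\{x\in B:e\cdot x=t\}$.

Let $v_\varepsilon$ be the function $\hat\psi$ given by Lemma~\ref{lem:ramp} for the ramp~\eqref{eqn:ramp}. The ramp takes values in the segment $[p,p']\subset E$, so $|\nabla v_\varepsilon|\le M$ on $f(B)$. For small $\varepsilon$, the sets
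\[
B^-=\{x\in B:e\cdot x<t\},\qquad B^+_\varepsilon=\{x\in B:e\cdot x>t+\varepsilon\}
\]
are nonempty, and their images under $f$ are open and connected. On the first image $\nabla v_\varepsilon=\nabla\hat\ell_p$, and on the second $\nabla v_\varepsilon=\nabla\hat\ell_{p'}$. After adding a constant to $v_\varepsilon$, we have
\[
v_\varepsilon\circ f=w_p\ \text{ on }B^-,\qquad v_\varepsilon\circ f=w_{p'}+k_\varepsilon\ \text{ on }B^+_\varepsilon,
\]
for some number $k_\varepsilon$.

Fix $x\in\Pi$ and set $x_\varepsilon^\pm=x\pm2\varepsilon e/|e|^2$. For small $\varepsilon$, both points $f(x^\pm_\varepsilon)$ lie in a Euclidean ball about $f(x)$ contained in $f(B)$. The mean value inequality in this ball gives
\[
\bigl|w_{p'}(x^+_\varepsilon)+k_\varepsilon-w_p(x^-_\varepsilon)\bigr|\le M\,\bigl|f(x_\varepsilon^+)-f(x_\varepsilon^-)\bigr|\longrightarrow0\qquad(\varepsilon\to0).
\]
Thus $k_\varepsilon\to w_p(x)-w_{p'}(x)$. Since $k_\varepsilon$ does not depend on $x\in\Pi$, the claim follows.

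\emph{Step 2: a Pexider equation.} Let $p,p',p''\in E$ be non-collinear. Such triples exist because $n\ge2$. Put $e_1=p'-p$ and $e_2=p''-p'$. By Step~1 there are continuous functions $h_1,h_2,h_3$, defined on the images of $B$ under the respective linear forms, with
\[
w_{p'}-w_p=h_1(e_1\cdot x),\quad w_{p''}-w_{p'}=h_2(e_2\cdot x),\quad w_{p''}-w_p=h_3((e_1+e_2)\cdot x).
\]
Hence $h_1(s)+h_2(t)=h_3(s+t)$ on the open convex set $\{(e_1\cdot x,e_2\cdot x):x\in B\}\subset\R^2$. Applying $\partial_s\partial_t$ in the sense of distributions gives $h_3''=0$. Applying $\partial_s$ and $\partial_t$ separately then shows that $h_1$ and $h_2$ are affine, with the same slope as $h_3$.

Every pair of distinct points of $E$ belongs to a non-collinear triple. So each such pair has a unique slope $c(p,p')=c(p',p)$ with
\[
w_{p'}-w_p=c(p,p')\,(p'-p)\cdot x+\text{const}\quad\text{on }B,
\]
and the three sides of a nondegenerate triangle have equal slopes. Two pairs with a common point have equal slopes, as we see by comparing both with a third pair at that point which is collinear with neither. Two disjoint pairs are linked by a pair having one point in each. Therefore $c(p,p')$ is a constant $c$.

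\emph{Step 3: differentiation.} We have shown that $\hat\ell_{p'}-\hat\ell_p=(p'-p)\cdot cg+\text{const}$ on $f(B)$. The left side is $C^r$ and the vectors $p'-p$ span $\R^n$, so $cg$ is $C^r$. Taking gradients and using $\nabla\hat\ell_p(f(x))=P(x,p)$ gives~\eqref{eqn:affine}.
\end{proof}

\begin{lemma}[Automatic boundedness]\label{lem:baire}
The function $P$ is locally bounded on $\Omega\times\R^n$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of points of $\Omega\times\R^n$ that have no neighbourhood on which $P$ is bounded. It is relatively closed. We use only two properties of $P$. One is~\eqref{eqn:leafwise}. The other, from Lemma~\ref{lem:bounded}, is that $P$ is affine in $p$ near each point outside $Z$. Suppose that $Z\ne\emptyset$.

\emph{Step 1: a semicontinuous bound.} By~\eqref{eqn:leafwise}, the function
\[
\mu(a,S)=\sup_{x\in\Omega}|P(x,a+Sx)|
\]
is finite on $\R^n\times\Sym_n$. We show that it is lower semicontinuous. Let $(a_k,S_k)\to(a,S)$ and $x\in\Omega$. For large $k$, put $x_k=(I+S-S_k)^{-1}(x+a_k-a)$. Then $x_k\to x$ and
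\[
a_k+S_kx_k=(a-x)+(S+I)x_k.
\]
The points $(x_k,a_k+S_kx_k)$ thus lie on one fixed quadratic graph, which passes through $(x,a+Sx)$. Continuity along that graph gives $P(x_k,a_k+S_kx_k)\to P(x,a+Sx)$. Hence $\liminf_k\mu(a_k,S_k)\ge|P(x,a+Sx)|$, and we take the supremum over $x$.

\emph{Step 2: a portion of $Z$ is thin.} The locally compact space $Z\times\Sym_n$ is covered by the closed sets $\{(x,p,S):\mu(p-Sx,S)\le m\}$, $m\in\mathbb N$. By Baire's theorem there are $m$, an open set $W\subset\Omega\times\R^n$ meeting $Z$, a matrix $S_0$ and $\delta>0$ such that
\[
\mu(p-Sx,S)\le m\qquad\text{whenever }(x,p)\in Z\cap W,\ \norm{S-S_0}<\delta.
\]
Replacing $P(x,p)$ by $P(x,p+S_0x)$ preserves the two properties in use, so we may assume $S_0=0$. Shrinking $W$ around a point of $Z$, we may also assume that $W=B\times E$ is a product of open balls.

Let $(x,p)\in Z\cap W$. By Lemma~\ref{lem:interp}, every point of the open set
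\[
\{(x',p')\in\Omega\times\R^n:\ 3|p'-p|<\delta|x'-x|\}
\]
satisfies $p'=p+S(x'-x)$ for some $S\in\Sym_n$ with $\norm S<\delta$. So $|P|\le m$ on this set, and the set does not meet $Z$. Consequently
\begin{equation}\label{eqn:thin}
|x'-x|\le\frac3\delta\,|p'-p|\qquad\text{for all }(x,p),(x',p')\in Z\cap W.
\end{equation}

\emph{Step 3: the portion is removable.} Fix a segment $[p_0,p_1]\subset E$. Let $X$ be the set of $x\in B$ for which $\{x\}\times[p_0,p_1]$ meets $Z$. By~\eqref{eqn:thin}, $X$ is a Lipschitz image of a subset of the segment. Since $n\ge2$, it is a null set, and $B\setminus X$ is dense in $B$.

For $x\in B\setminus X$, the function $P(x,\cdot)$ is locally affine along the whole segment, so
\[
P\bigl(x,(1-t)p_0+tp_1\bigr)=(1-t)P(x,p_0)+tP(x,p_1),\qquad 0\le t\le1.
\]
Each term is continuous in $x$ by~\eqref{eqn:leafwise}, so the identity holds for every $x\in B$. The segment was arbitrary, and hence $P(x,\cdot)$ is affine on $E$ for every $x\in B$.

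Choose affinely independent points $b_0,\dots,b_n\in E$, with barycentric coordinates $\lambda_i$. Then $P(x,p)=\sum_i\lambda_i(p)P(x,b_i)$ on $W$, which is bounded by~\eqref{eqn:leafwise}. This contradicts $W\cap Z\ne\emptyset$.
\end{proof}

\begin{theorem}[Active-set normal form]\label{thm:structure}
Let $F:T^*Q\to T^*Y$ be any map satisfying (A) or (B), and let $U$ be its active set. Then $g:U\to Q$ is a $C^r$ injection with $Dg(y)\neq0$ for every $y\in U$. There is a locally constant function $c:U\to\R\setminus\{0\}$ such that
\begin{equation}\label{eqn:structure}
F(g(y),p)=\bigl(y,\ c(y)\,Dg(y)^\top p+d\chi(y)\bigr),\qquad y\in U,\ p\in T^*_{g(y)}Q.
\end{equation}
Every point that does not lie over $g(U)$ is mapped into $L_\chi$.
\end{theorem}

\begin{proof}
Work in the coordinates above. By Lemmas~\ref{lem:baire} and~\ref{lem:bounded}, each $P(x,\cdot)$ is locally affine on $\R^n$, and hence affine. Apply Lemma~\ref{lem:bounded} to small balls $B\ni g(y_0)$ and $E\ni0$. Both sides of~\eqref{eqn:affine} are affine in $p$ and $p'$, so the identity extends to all $p,p'\in\R^n$.

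By the definition of $U$ and Lemma~\ref{lem:fibres}, $P(x,\cdot)$ is not constant. Hence $c\ne0$, the map $g$ is $C^r$ on $f(B)$, and $Dg\ne0$ there. Since $P(x,0)=\nabla\chi(f(x))$, we obtain~\eqref{eqn:structure} near $y_0$. As $Dg(y)\neq0$, this equation determines $c(y)$, so the local constants agree on overlaps.

A point that does not lie over $g(U)$ is mapped to the fibre over some $y\notin U$. The only value of $F$ in that fibre is $(y,d\chi(y))$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Legendre-graph normal form without regularity]\label{thm:main}
Let $Q$ and $Y$ be connected smooth manifolds of dimension $n\ge2$, and let $r\in\{1,2,\dots,\infty\}$. Let $F:T^*Q\to T^*Y$ be a map of sets that is injective or surjective. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ is $C^r$ Legendre preserving on $C^\infty(Q)$.
\item There are a $C^r$ diffeomorphism $f:Q\to Y$, a function $\chi\in C^r(Y)$ and a constant $c\ne0$ such that
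\[
F=\tau_{d\chi}\circ m_c\circ f^\sharp.
\]
\end{enumerate}
If $r\ge n$, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=3]
\item $F$ is $C^r$ Legendre preserving on the quadratic potentials, and its restriction to the zero section is continuous.
\end{enumerate}
In this case $f$, $c$ and $d\chi$ are unique, and $F(L_\psi)=L_{c\,\psi\circ f^{-1}+\chi}$.
\end{theorem}

\begin{proof}
\textbf{(ii)$\Rightarrow$(i), (iii).} The chain rule gives $F(L_\psi)=L_{c\,\psi\circ f^{-1}+\chi}$, and $F$ is continuous.

\textbf{(i) or (iii)$\Rightarrow$(ii).} Hypothesis (A) or (B) holds, so Theorem~\ref{thm:structure} applies. We first show that $U=Y$. This is clear if $F$ is surjective. Suppose that $F$ is injective and $y\notin U$. The image of every quadratic graph contains $(y,d\chi(y))$, so the unique preimage $z$ of this point lies on every quadratic graph. But a quadratic graph through another point of the fibre of $z$ misses $z$. Hence $U=Y$ in this case too.

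Every point of $T^*Q$ is now mapped to a fibre over $U$, so $g:Y\to Q$ is a bijection by Lemma~\ref{lem:fibres}. By the same lemma, each map $F:T^*_{g(y)}Q\to T_y^*Y$ is injective or surjective. Equation~\eqref{eqn:structure} then shows that $Dg(y)$ is invertible. By the inverse function theorem, $f=g^{-1}$ is a $C^r$ diffeomorphism. Since $Y$ is connected, $c$ is constant, and~\eqref{eqn:structure} becomes (ii).

Finally, $F(q,0)=(f(q),d\chi(f(q)))$ determines $f$ and $d\chi$, and then any nonzero covector determines $c$.
\end{proof}

\begin{remark}[Symplecticity as a conclusion]
For $r=\infty$, the theorem shows that $F$ is a smooth diffeomorphism with $F^*\omega=c\,\omega$. It is symplectic exactly when $c=1$, which gives the normal form of \cite{FTA25}. Connectedness was used only to make $c$ constant. The theorem also shows that the bare set $T^*Q$, together with its family of Legendre graphs, determines the $n$-manifold $Q$ up to diffeomorphism.
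\end{remark}

\begin{remark}[The conditions in (iii)]
Continuity on the zero section is used only in Lemma~\ref{lem:topology}, and $r\ge n$ only in Lemma~\ref{lem:ramp}. We do not know whether they can be dropped when only quadratic potentials are tested. The equivalence of (i) and (ii) needs neither.
\end{remark}

\section{Convexity preserving diffeomorphisms}
\label{sec:convex}

Theorem~\ref{thm:main}, like the normal form of \cite{FTA25}, tests potentials of every signature. Statistical potentials are convex, and restricting the diagram to them changes the answer. In this section $Q=Y=\R^n$, and $F$ is assumed to be a smooth diffeomorphism.

\begin{definition}
A \textbf{steep potential} is a smooth function $\psi$ with positive definite Hessian on a nonempty open convex subset of $\R^n$, such that $|\nabla\psi(q_k)|\to\infty$ whenever $q_k$ tends to a boundary point of the domain. We call $L_\psi$ a \textbf{steep graph}.
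\end{definition}

The boundary condition says precisely that $L_\psi$ is closed in $\R^{2n}$.

\begin{definition}
A smooth diffeomorphism $G$ of $\R^{2n}$ is a \textbf{saddle map} if there is a smooth function $K(y,p)$ on an open convex set $\mathcal O\subset\R^{2n}$, convex in $y$ and concave in $p$, such that
\begin{equation}\label{eqn:saddle}
G(q,p)=(y,\zeta)\iff (y,p)\in\mathcal O,\quad q=\nabla_pK(y,p),\quad \zeta=\nabla_yK(y,p).
\end{equation}
\end{definition}

We write $\iota(q,p)=(p,q)$ for the exchange of primal and dual coordinates, and $\psi^*$ for the convex conjugate of $\psi$.

\begin{lemma}[From local to global monotonicity]\label{lem:minty}
Let $\Lambda\subset\R^d\times\R^d$ be a nonempty connected smooth $d$-dimensional submanifold that is closed as a subset. Suppose that every nonzero tangent vector $(\xi,\eta)$ satisfies $\xi\cdot\eta\ge0$ and $\xi\ne0$. Then $\Lambda$ is the graph of a smooth monotone map on an open convex set.
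\end{lemma}

\begin{proof}
Tangent vectors satisfy $|\xi+\eta|^2\ge|\xi|^2+|\eta|^2\ge|\xi-\eta|^2$. Hence $s(a,b)=a+b$ is a local diffeomorphism on $\Lambda$. The pullback of the Euclidean metric by $s$ dominates the induced metric, which is complete because $\Lambda$ is closed. A local isometry from a complete connected manifold is a covering, so $s:\Lambda\to\R^d$ is a diffeomorphism.

By the same inequalities, $a-b$ is a $1$-Lipschitz function of $a+b$ on $\Lambda$. Equivalently, $(a-a')\cdot(b-b')\ge0$ for any two points of $\Lambda$. Suppose that a point $(a,b)\in\R^{2d}$ satisfies this inequality for all $(a',b')\in\Lambda$. Choosing $a'+b'=a+b$ gives $-|a-a'|^2\ge0$, so $(a,b)\in\Lambda$. Thus $\Lambda$ is maximal monotone, and each slice $\{b:(a,b)\in\Lambda\}$ is defined by linear inequalities and is convex.

The projection $(a,b)\mapsto a$ is a local diffeomorphism on $\Lambda$, so the slices are also discrete. Therefore $\Lambda$ is the graph of a smooth map on an open set. The domain of a maximal monotone map lies between a convex set and its closure \cite[Theorem~12.41]{RW98}. Being open, it is convex.
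\end{proof}

By this lemma and the Poincar\'e lemma, the steep graphs are exactly the nonempty connected Lagrangian submanifolds that are closed in $\R^{2n}$ and whose nonzero tangent vectors satisfy $\xi\cdot\eta>0$. In particular, $\iota$ and the maps $m_c$ with $c>0$ permute the steep graphs.

\begin{theorem}[Saddle normal form]\label{thm:saddle}
Let $F$ be a smooth diffeomorphism of $\R^{2n}$, where $n\ge2$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ maps every steep graph onto a steep graph.
\item $F$ maps the graph of every quadratic potential with positive definite Hessian onto a steep graph.
\item $F=G\circ m_c$ or $F=G\circ m_c\circ\iota$, where $c>0$ and $G$ is a saddle map.
\end{enumerate}
A saddle map sends a steep graph $L_\psi$ to $L_{\hat\psi}$, where on its domain
\[
\hat\psi(y)=\max_{p:\,(y,p)\in\mathcal O}\bigl\{K(y,p)-\psi^*(p)\bigr\}.
\]
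\end{theorem}

\begin{proof}
\textbf{(iii)$\Rightarrow$(i).} It suffices to treat $G$. On its graph $\zeta\cdot dy+q\cdot dp=dK$, so $G$ is symplectic. Write $(\xi',\eta')=DG(\xi,\eta)$. Differentiating~\eqref{eqn:saddle} gives
\[
\xi'\cdot\eta'-\xi\cdot\eta=\xi'\cdot K_{yy}\xi'-\eta\cdot K_{pp}\eta\ge0.
\]
Hence $G$ preserves each property in the above description of steep graphs.

Along $G(L_\psi)$, the coordinates $q$ and $p=\nabla\psi(q)$ of the preimage are smooth functions of $y$, and $\psi^*(p)=q\cdot p-\psi(q)$. It follows that $d\bigl(K(y,p)-\psi^*(p)\bigr)=\zeta\cdot dy$. Moreover, $\nabla_pK(y,p)=q$ is a subgradient of $\psi^*$ at $p$, so $p$ maximizes the concave function $K(y,\cdot)-\psi^*$. This proves the formula for $\hat\psi$.

\textbf{(i)$\Rightarrow$(ii)} is immediate.

\textbf{(ii)$\Rightarrow$(iii).} At any point write $DF=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. For each $S\succ0$, a quadratic graph with Hessian $S$ passes through that point. Hence
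\begin{equation}\label{eqn:positive}
(A+BS)^\top(C+DS)\ \text{ is symmetric and positive definite for all }S\succ0.
\end{equation}
Symmetry is a polynomial identity in $S$, so it holds on all of $\Sym_n$ and in each degree separately. Degrees zero and two show that $A^\top C$ and $B^\top D$ are symmetric. Degree one gives $TS=ST^\top$ for $T=A^\top D-C^\top B$. Taking $S=I$ shows that $T$ is symmetric. It then commutes with $\Sym_n$, so $T=\lambda I$.

Therefore $F^*\omega=\lambda\omega$. Since $d\lambda\wedge\omega=0$ and $n\ge2$, the function $\lambda$ is a nonzero constant. Put $c=|\lambda|$, and define $G$ by the first formula in (iii) if $\lambda>0$ and by the second if $\lambda<0$. Then $G$ is symplectic. It satisfies (ii), because $m_c$ and $\iota$ permute the graphs tested there. From now on $A,B,C,D$ are the blocks of $DG$, so that $A^\top D-C^\top B=I$, and $(\xi',\eta')=DG(\xi,\eta)$.

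If $\xi\cdot\eta>0$, then $\eta=S\xi$ for the positive definite matrix $S=\eta\eta^\top/(\xi\cdot\eta)+I-\xi\xi^\top/|\xi|^2$. By~\eqref{eqn:positive},
\begin{equation}\label{eqn:cone}
\xi\cdot\eta>0\implies\xi'\cdot\eta'>0.
\end{equation}
If $A\xi=0$ with $\xi\ne0$, then $\eta=\varepsilon\xi$ gives $\xi'\cdot\eta'=-\varepsilon|\xi|^2+O(\varepsilon^2)$, contrary to~\eqref{eqn:cone}. So $A$ is invertible. The matrix $R=CA^{-1}$ is symmetric, and it is positive semidefinite by~\eqref{eqn:positive} with $S\to0$. From $D=A^{-\top}+RB$ we get $\eta'=R\xi'+A^{-\top}\eta$, and hence
\[
\xi'\cdot\eta'=\xi\cdot\eta+\xi'\cdot R\xi'+\eta\cdot A^{-1}B\eta.
\]
If the last term were negative, then $\xi=-A^{-1}B\eta$ would have $\xi\cdot\eta>0$ and $\xi'=0$, again contrary to~\eqref{eqn:cone}. Thus $\xi'\cdot\eta'\ge\xi\cdot\eta$ for all $(\xi,\eta)$.

Now consider the closed connected submanifold
\[
\Lambda=\bigl\{\bigl((y,p),(\zeta,-q)\bigr):G(q,p)=(y,\zeta)\bigr\}\subset\R^{2n}\times\R^{2n}.
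\]
Its tangent vectors are $((\xi',\eta),(\eta',-\xi))$. Their pairing is $\xi'\cdot\eta'-\xi\cdot\eta\ge0$. Since $A$ is invertible, $(\xi',\eta)=0$ only for the zero vector. By Lemma~\ref{lem:minty}, $(\zeta,-q)$ is a smooth monotone function of $(y,p)$ on an open convex set $\mathcal O$. As $G$ is symplectic, the form $\zeta\cdot dy+q\cdot dp$ is closed on $\mathcal O$, and so it equals $dK$ for some $K$. Monotonicity of $(\nabla_yK,-\nabla_pK)$ makes $K$ convex in $y$ and concave in $p$.
\end{proof}

\begin{remark}[Feedback from the dual coordinate]
For smooth convex functions $\chi$ and $h$ on $\R^n$, the choice $K=y\cdot p+\chi(y)-h(p)$ gives the saddle map
\[
y=q+\nabla h(p),\qquad \zeta=p+\nabla\chi(y).
\]
So an update that preserves convex Legendre duality may let the dual coordinate drive the primal one. The maps of Theorem~\ref{thm:main} never do this.
\end{remark}

\section{Damped Hamiltonian realizations of Legendre preserving maps}
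\label{sec:flows}

We return to a general manifold $Q=Y$ with $r=\infty$, and determine which flows consist of Legendre preserving maps. The maps of Theorem~\ref{thm:main} form a group, with product
\begin{equation}\label{eqn:group}
(\tau_{d\chi_1}\circ m_{c_1}\circ f_1^\sharp)\circ(\tau_{d\chi_2}\circ m_{c_2}\circ f_2^\sharp)
=\tau_{d(\chi_1+c_1\chi_2\circ f_1^{-1})}\circ m_{c_1c_2}\circ(f_1\circ f_2)^\sharp.
\end{equation}
For $\gamma=0$, the sufficiency in the next theorem is the realization theorem of \cite{FTA25}.

\begin{theorem}\label{thm:flows}
Let $(\phi_t)_{t\in\R}$ be a jointly continuous flow on $T^*Q$. Then $\phi_t$ is Legendre preserving on the quadratic potentials for every $t\ge0$ if and only if it is the flow of
\begin{equation}\label{eqn:damped}
\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}-\gamma p,\qquad H(q,p)=\langle p,A(q)\rangle+V(q),
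\end{equation}
for a complete smooth vector field $A$, a smooth function $V$ and a constant $\gamma\in\R$. In this case, if $f_t$ is the flow of $A$,
\begin{equation}\label{eqn:flow}
\phi_t=\tau_{d\chi_t}\circ m_{e^{-\gamma t}}\circ f_t^\sharp,\qquad \chi_t=-\int_0^te^{-\gamma s}\,V\circ f_{-s}\,ds.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{($\Leftarrow$)} The functions in~\eqref{eqn:flow} satisfy $\chi_{t+s}=\chi_t+e^{-\gamma t}\chi_s\circ f_{-t}$. By~\eqref{eqn:group}, the maps in~\eqref{eqn:flow} therefore form a smooth flow. At $t=0$, the derivatives of the three factors are the vertical field $-dV$, the vertical field $-\gamma p$, and the Hamiltonian field of $\langle p,A\rangle$. Their sum is~\eqref{eqn:damped}. So~\eqref{eqn:flow} is the flow of~\eqref{eqn:damped}, and it is Legendre preserving.

\textbf{($\Rightarrow$)} Each $\phi_t$ is a homeomorphism. Theorem~\ref{thm:main} gives $\phi_t=\tau_{d\chi_t}\circ m_{c_t}\circ f_t^\sharp$ for $t\ge0$, and taking inverses gives the same for $t<0$. A continuous action of a Lie group by smooth diffeomorphisms is jointly smooth \cite{BM45}, so the flow is smooth.

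Hence $f_t(q)=\pi(\phi_t(q,0))$ is the flow of a complete smooth vector field $A$. The identity $\phi_t^*\omega=c_t\omega$ shows that $c_t$ is smooth and multiplicative, so $c_t=e^{-\gamma t}$. The forms $d\chi_t=\phi_t(f_{-t}(\cdot),0)$ are jointly smooth. Normalize $\chi_t$ to vanish at a fixed point of $Q$. Integration along paths then shows that $\chi_t$ is jointly smooth. Put $V=-\partial_t\chi_t|_{t=0}$. Differentiating $\phi_t$ at $t=0$ as before gives~\eqref{eqn:damped}.
\end{proof}

The dilation is also what permits contraction in discrete time.

\begin{proposition}[A contracting reservoir]
Let $W$ be an invertible $n\times n$ matrix with $\norm W<1$, and let $0<|c|<\norm{W^{-1}}^{-1}$. Let $W_{\rm in}$ be any input matrix, and let $\chi\in C^\infty(\R^n)$ have a Lipschitz gradient. Then the reservoir
\[
q_{k+1}=Wq_k+W_{\rm in}u_k,\qquad p_{k+1}=c\,W^{-\top}p_k+\nabla\chi(q_{k+1})
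\]
has Legendre preserving updates. It has the echo state property: each bounded left-infinite input admits exactly one bounded state sequence. Conversely, an injective Legendre preserving map of $T^*\R^n$ that is a strict contraction in some norm has $|c|<1$.
\end{proposition}

\begin{proof}
Each update has the form~\eqref{eqn:intro} with $f(q)=Wq+W_{\rm in}u_k$. Let $\kappa$ be the Lipschitz constant of $\nabla\chi$. In the norm $|q|+\varepsilon|p|$, each update has Lipschitz constant at most
\[
\max\bigl\{(1+\varepsilon\kappa)\norm W,\ |c|\norm{W^{-1}}\bigr\},
\]
which is less than one for small $\varepsilon>0$. For a bounded input, the recursion is thus a fixed point equation for a contraction on the space of bounded left-infinite state sequences. It has exactly one solution.

For the converse, Theorem~\ref{thm:main} shows that the map is smooth with Jacobian determinant $c^n$. The Jacobian determinant of a strict contraction has modulus less than one.
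\end{proof}

\section{Illustrations of sharpness}
\label{sec:examples}

We conclude with four examples, each of which violates the normal form when one hypothesis of Theorem~\ref{thm:main} is relaxed.

\begin{enumerate}
\item \emph{Dimension one.} The diffeomorphism $F(q,p)=(q,p+p^3)$ of $T^*\R$ is Legendre preserving, because every smooth $1$-form on $\R$ is exact. It is not affine on the fibres.

\item \emph{Neither injective nor surjective.} The map $F(q,p)=(q,0)$ is Legendre preserving and has empty active set. For a less degenerate example on $\R^n$, let $g(y)=(y_1^3,y_2,\dots,y_n)$ and $F(g(y),p)=(y,Dg(y)^\top p)$. Then $F(L_\psi)=L_{\psi\circ g}$, but $F$ is not differentiable. So $Dg$ can be singular in Theorem~\ref{thm:structure}.

\item \emph{Inclusion in place of equality.} An injection of the set $T^*Q$ into the zero section maps every Legendre graph into $L_0$, and it is not of the form~\eqref{eqn:intro}.

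\item \emph{Fewer test potentials.} The shear $F(q,p)=(q+p,p)$ of $T^*\R^n$ does not preserve the fibres. It maps the graph of each affine potential onto itself. More generally, if $\psi$ is smooth and convex on $\R^n$, then $q\mapsto q+\nabla\psi(q)$ is a diffeomorphism of $\R^n$. The Lagrangian submanifold $F(L_\psi)$ is therefore a smooth Legendre graph. Hence the quadratic potentials in Theorem~\ref{thm:main}(iii) can be replaced neither by the affine potentials nor by all convex potentials.
\end{enumerate}

\begin{thebibliography}{GJKLT26}

\bibitem[AM09]{AM09}
Shiri Artstein-Avidan and Vitali Milman.
\newblock The concept of duality in convex analysis, and the characterization of the Legendre transform.
\newblock {\em Annals of Mathematics}, 169(2):661--674, 2009.

\bibitem[Arn26]{Arn26}
Marie-Claude Arnaud.
\newblock Conformally symplectic dynamics.
\newblock {\em arXiv preprint arXiv:2603.00758}, 2026.

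\bibitem[BM45]{BM45}
Salomon Bochner and Deane Montgomery.
\newblock Groups of differentiable and real or complex analytic transformations.
\newblock {\em Annals of Mathematics}, 46(4):685--694, 1945.

\bibitem[FTA25]{FTA25}
Robert Simon Fong, Gouhei Tanaka, and Kazuyuki Aihara.
\newblock Symplectic representations of Legendre dynamics.
\newblock {\em arXiv preprint arXiv:2512.19409}, 2025.

\bibitem[GJKLT26]{GJKLT26}
Jiale Gong, Pengzhan Jin, Dongyang Kuang, Lu Li, and Yifa Tang.
\newblock CSympNet-ID: conformal-symplectic map learning for linearly damped Hamiltonian systems.
\newblock {\em arXiv preprint arXiv:2607.03339}, 2026.

\bibitem[JJ07]{JJ07}
Stanis{\l}aw Janeczko and Zbigniew Jelonek.
\newblock Diffeomorphisms that are symplectomorphisms.
\newblock IM PAN Preprint 678, 2007.

\bibitem[LRW22]{LRW22}
Fr\'ed\'eric Le Roux and Maxime Wolff.
\newblock Automorphisms of some variants of fine graphs.
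\newblock {\em arXiv preprint arXiv:2210.05460}, 2022.

\bibitem[LW92]{LW92}
Carlangelo Liverani and Maciej Wojtkowski.
\newblock Ergodicity in Hamiltonian systems.
\newblock {\em arXiv preprint arXiv:math/9210229}, 1992.

\bibitem[Min62]{Min62}
George J. Minty.
\newblock Monotone (nonlinear) operators in Hilbert space.
\newblock {\em Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem[Mor39]{Mor39}
Anthony P. Morse.
\newblock The behavior of a function on its critical set.
\newblock {\em Annals of Mathematics}, 40(1):62--70, 1939.

\bibitem[MP01]{MP01}
Robert McLachlan and Matthew Perlmutter.
\newblock Conformal Hamiltonian systems.
\newblock {\em Journal of Geometry and Physics}, 39(4):276--300, 2001.

\bibitem[Roc70]{Roc70}
R. Tyrrell Rockafellar.
\newblock Monotone operators associated with saddle-functions and minimax problems.
\newblock In {\em Nonlinear Functional Analysis}, Proceedings of Symposia in Pure Mathematics. American Mathematical Society, 1970.

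\bibitem[RW98]{RW98}
R. Tyrrell Rockafellar and Roger J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, 1998.

\bibitem[RW00]{RW00}
R. Tyrrell Rockafellar and Peter R. Wolenski.
\newblock Convexity in Hamilton--Jacobi theory I: Dynamics and duality.
\newblock {\em SIAM Journal on Control and Optimization}, 39(5):1323--1350, 2000.

\bibitem[Zaj22]{Zaj22}
Lud\v{e}k Zaj\'{\i}\v{c}ek.
\newblock On sets of discontinuities of functions continuous on all lines.
\newblock {\em arXiv preprint arXiv:2201.00772}, 2022.

\end{thebibliography}
\end{document}
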